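# A Simpler Proof for Matrix Sketching Over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix sketch replaces a tall matrix $A$ by a small matrix $B$ with $\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2$. Wei, Liu, Li, Shang, Du and Wen (SIGMOD 2016) showed that a mergeable streaming sketch with $\ell$ rows and update cost $u$ yields a sliding window sketch with $O(\frac{\ell}{\varepsilon}\log\varepsilon NR)$ rows and update cost $O(u\log\varepsilon NR)$. Here $N$ bounds the number of rows in a window, and squared row norms lie in $[1,R]$.

We give a short, self-contained proof of this theorem. We cut the stream into blocks independently at each scale, keep the last few blocks of every scale, and answer a query from a single scale. The analysis is one counting observation followed by the triangle inequality. Updates never merge sketches, so there is no cascade to maintain or amortize, and the theorem holds even without mergeability.

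## 1. INTRODUCTION

Many data matrices arrive one row at a time, and only the recent rows matter. Wei et al. [12] introduced the problem of sketching the matrix formed by a sliding window of such rows. We take their main theorem to be Theorem 6.1 of [12], on the *Logarithmic Method* (LM). It converts streaming sketches into sketches for both time-based and sequence-based windows, and it underlies the algorithm they recommend for general use.

**Motivations.** LM keeps one partition of the window into blocks, and merges blocks as they age. Its analysis has four components:

1. invariants on the number and sizes of blocks, which a cascade of merges must preserve;
2. a separate rule, and a case distinction, for rows too heavy for their level;
3. a geometric sum of errors over all levels;
4. an amortization of the merges, which assumes that a merge costs $u$ per row.

All four come from storing each row in only one block. The stated bounds, however, already allow us to insert every row into every level. Once we do so, none of the four is needed.

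**Terminologies and notations.** The stream consists of rows $a\in\mathbb R^{1\times d}$ with nondecreasing timestamps and $1\le\|a\|^2\le R$. At time $t$, the window $W$ consists of the rows with timestamps in $[t-\Delta,t]$. It has at most $N$ rows, which form the matrix $A$. A sequence-based window is the special case in which the timestamp of a row is its index.

We write $\|X\|$ for the spectral norm and $[X;Y]$ for vertical stacking. The *size* of a set of rows $X$ is $w(X)=\|X\|_F^2$, and we put $M=w(A)\le NR$. Inside $O(\cdot)$, $\log\varepsilon NR$ stands for $\log_2(2+\varepsilon NR)$. As in [12], space is counted in rows and time in operations on real numbers.

**Problem definition.** A matrix $B$ approximates $X$ with *error* $\eta$ if $\|X^TX-B^TB\|\le\eta\,w(X)$. Given $0<\varepsilon\le1$, we must be able to return, at any time, an approximation of $A$ with error $\varepsilon$.

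**Our contributions.** Theorem 4.1 gives the error, space and time guarantees of [12, Theorem 6.1] under weaker hypotheses. It does so by replacing LM with a simpler structure, which we call *Independent Levels* (IL). The whole proof is in Section 4.

The appendix applies the same argument to two specialized sketches, neither of which is needed for the main theorem. Table 1 summarizes the results.

| sketch | update time | sketch size | comment |
|---|---|---|---|
| LM [12] | $u\log\varepsilon NR$ | $(\ell/\varepsilon)\log\varepsilon NR$ | mergeable streaming sketch |
| **IL (Theorem 4.1)** | $u\log\varepsilon NR$ | $(\ell/\varepsilon)\log\varepsilon NR$ | any streaming sketch |
| IL-FD (Corollary 4.1) | $(d/\varepsilon)\log\varepsilon NR$ | $(1/\varepsilon^2)\log\varepsilon NR$ | deterministic |
| IL-SIGN (Appendix A) | $d\log\varepsilon NR$ | $(1/\varepsilon^2)\log\varepsilon NR$ | constant failure probability |
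| IL-DS (Appendix B) | $(d/\varepsilon)\log\varepsilon NR$ | $(1/\varepsilon)\log\varepsilon NR$ | deterministic |

Table 1: Asymptotic bounds for error $\varepsilon$. Sketch size is the number of rows stored.

## 2. RELATED WORK

**Streaming matrix sketching.** The standard deterministic sketch is Liberty's Frequent Directions (FD) [6, 10]. The notion of mergeability used in [12] comes from Agarwal et al. [1].

**Sliding window algorithms.** LM adapts the exponential histogram of Datar et al. [4]. Our structure adapts the *waves* of Gibbons and Tirthapura [7]. For counting, they keep the latest $O(1/\varepsilon)$ checkpoints at each scale, and so avoid cascading merges. Epasto et al. [5] similarly run one bounded structure for each guess of the answer, and query the smallest guess that reaches the start of the window. The idea of parallel scales belongs to these works. Our contribution is to combine it with a cutting rule for weighted rows, so that it proves the general conversion theorem directly.

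**Sliding window matrix sketching.** Yin et al. [14] obtained $O(\frac1\varepsilon\log\varepsilon NR)$ rows, and a matching lower bound, with the DS-FD algorithm. It builds on the snapshots of Lee and Ting [9], and it also uses parallel thresholds. Yao et al. [13] extended it to matrix products, and AeroSketch [15] accelerated it by randomization. These algorithms modify the internals of one particular sketch, so they do not give a conversion for general sketches. Shi et al. [11] study the related model in which the start of the window is chosen at query time.

## 3. PRELIMINARIES

**Streaming sketches.** A streaming sketch $\kappa$ with error $\eta$ and $\ell$ rows reads a matrix row by row, stores at most $\ell$ rows, and can return an approximation of the matrix with error $\eta$. It has *update cost* $u$ if, starting empty, it reads and processes any $n$ rows in $O(nu)$ time.

**Combining sketches.** Suppose $B_j$ approximates $X_j$ with error $\eta$ for $j=1,\dots,k$. Then $B=[B_1;\dots;B_k]$ approximates $X=[X_1;\dots;X_k]$ with error $\eta$, because

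$$\|X^TX-B^TB\|\le\sum_j\|X_j^TX_j-B_j^TB_j\|\le\eta\,w(X).$$

This is called decomposability in [12]. The sketch $\kappa$ is *mergeable* if its sketches of $X_1,\dots,X_k$ can be merged into an approximation of $X$ with error $\eta$ and only $\ell$ rows. To *combine* sketches will mean to merge them if $\kappa$ is mergeable, and to stack them otherwise.

**Frequent Directions.** For every $0<\eta\le1$, FD is a deterministic mergeable sketch with error $\eta$, $O(1/\eta)$ rows and update cost $O(d/\eta)$ [6, 10]. We use this result only in Corollary 4.1.

## 4. INDEPENDENT LEVELS

### 4.1 Algorithm Description

**High Level Ideas.** Level $i$ closes a block as soon as its size reaches $2^i$. The last row of a block may be very heavy, but the rows before it have total size below $2^i$. If a block meets the window, then its last row is in the window. We therefore *keep* the block that straddles the window boundary, and only a light prefix of it is counted in error.

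**Data Structures.** Let $b=\lceil8/\varepsilon\rceil$, and let $L$ be the least nonnegative integer with $b2^L\ge NR$. Each level $i=0,\dots,L$ holds one active block and a queue of at most $b$ closed blocks. A block is stored as a $\kappa$-sketch of its rows, its size, and the timestamp *end* of its last row. The level also stores the end $\tau_i$ of the block it most recently dropped, initially $-\infty$.

**Update algorithm.** Every level receives every row, and the levels do not interact.

Algorithm 4.1 Update algorithm for IL (row $a$ at time $t$)

```
1: for i = 0, ..., L do
2:    Insert a into the active block of level i; update its size and end
3:    if its size is at least 2^i then
4:       Move it to the queue and start an empty active block
5:    if the queue has more than b blocks then
6:       Drop the oldest one and set τ_i to its end
```

**Query algorithm.** Level $i$ *covers* $W$ if it has dropped no row of $W$, that is, if $\tau_i<t-\Delta$.

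Algorithm 4.2 Query algorithm for IL (at time $t$)

```
1: Find the lowest level that covers W
2: Select its nonempty blocks, closed or active, with end ≥ t − Δ
3: Combine their sketches into B (B = 0 if none is selected)
```

As an illustration, take $b=2$ and rows of sizes $1,1,1,9,1,1,1$, of which the last four form the window. Level 0 retains only two rows, so it does not cover $W$. Level 1 has dropped $(1,1)$, holds the closed blocks $(1,9)$ and $(1,1)$, and has the active block $(1)$. The query uses level 1, and includes one expired row of size 1.

### 4.2 Analysis

A *proper prefix* of a block is the set of its rows that precede some given row of the block.

**Lemma 4.1** *Some level covers $W$. In the lowest such level, every proper prefix of a block has size at most $2M/b$.*

*Proof.* If level $j$ has dropped a row of $W$, then the $b$ blocks in its queue are newer than that row, so they lie in $W$. Each has size at least $2^j$. Hence

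$$\text{level } j \text{ does not cover } W\quad\Longrightarrow\quad M>b2^j.\tag{1}$$

Since $M\le NR\le b2^L$, level $L$ covers $W$.

Let $i$ be the lowest level that covers $W$. A proper prefix of a block of this level has size less than $2^i$, since otherwise the block would have closed earlier. If $i=0$, the prefix is empty, because every row has size at least 1. If $i>0$, then (1) with $j=i-1$ gives $2^i<2M/b$. □

**Theorem 4.1** *Let $\kappa$ be a streaming matrix sketch with error $\varepsilon/8$, $\ell$ rows and update cost $u$. For every time-based or sequence-based window, IL returns a matrix $B$ with*

$$\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2 .$$

*It stores $O(\frac\ell\varepsilon\log\varepsilon NR)$ rows and has update cost $O(u\log\varepsilon NR)$. If $\kappa$ is mergeable, then $B$ has at most $\ell$ rows.*

*Proof.* The selected blocks contain all of $W$, and each of them ends in $W$. Together they therefore form a matrix $X=[P;A]$, where $P$ is empty or a proper prefix of the oldest selected block. By Lemma 4.1, $w(P)\le2M/b\le\varepsilon M/4$. Since $X^TX=P^TP+A^TA$ and $B$ approximates $X$ with error $\varepsilon/8$,

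$$\|A^TA-B^TB\|\le\|P^TP\|+\|X^TX-B^TB\|\le w(P)+\frac\varepsilon8\bigl(M+w(P)\bigr)\le\varepsilon M.$$

There are $L+1=O(\log\varepsilon NR)$ levels. Each stores $O(b)$ sketches of $\ell$ rows, and an update makes one insertion into each level. □

If the update cost of $\kappa$ is a worst-case bound, so is that of IL. If $\kappa$ is randomized, the blocks do not depend on its random choices, so a query fails only when the combined sketch of the fixed matrix $X$ fails.

**Remark (unknown $N$ and $R$).** The algorithm uses $N$ and $R$ only to make the top level cover $W$, and doubling removes the need to know them. Start with one level. Whenever the next row would make the top level drop a row of the current window, freeze the structure. Send that row and later ones to a fresh copy with twice as many levels.

By (1), a copy with top level $L$ is frozen only if $b2^L<NR$. Thus all copies together have $O(\log\varepsilon NR)$ levels. The top level of each copy covers that copy's part of $W$. A query selects blocks in each copy and combines all of them. The bounds of Lemma 4.1 for the separate parts add up to $w(P)\le2M/b$, and the rest of the proof is unchanged.

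**Analysis for IL-FD.** Taking $\kappa$ to be FD gives the following.

**Corollary 4.1** *IL-FD deterministically returns an approximation with error $\varepsilon$ and $O(1/\varepsilon)$ rows. It stores $O(\frac1{\varepsilon^2}\log\varepsilon NR)$ rows and has amortized update cost $O(\frac d\varepsilon\log\varepsilon NR)$.*

These are the bounds that Wei et al. derive for FD from their theorem. Their Corollary 6.1 additionally claims update cost $O(d\log\varepsilon NR)$, obtained by leaving the active block uncompressed. We do not prove that bound for a deterministic sketch, and their argument does not appear to establish it either. On long windows of unit rows, LM still performs one merge per $\Theta(1/\varepsilon)$ rows. For $d\ge1/\varepsilon$, each merge is an SVD of standard cost $\Theta(d/\varepsilon^2)$, which amounts to $\Theta(d/\varepsilon)$ per row. Appendix A attains the claimed space and time with a randomized sketch.

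## 5. CONCLUSION

The conversion theorem of Wei et al. follows from one fact: a level that has lost a row of the window certifies that the window is heavy, so the next level is accurate enough. Mergeability serves only to shorten the output. We leave open whether a deterministic sketch can achieve update cost $O(d\log\varepsilon NR)$ with $O(\frac1{\varepsilon^2}\log\varepsilon NR)$ rows.

## APPENDIX

Throughout the appendix, $N$ and $R$ are given.

## A. A RANDOMIZED SKETCH WITH FASTER UPDATES

IL-SIGN gives each row $a_p$ an independent uniform sign $s_p$, and sketches a block by the single row $\sum_ps_pa_p$. It runs Algorithms 4.1 and 4.2 with $b=\lceil64/(\varepsilon^2\delta)\rceil$, where $0<\delta<1$, and stacks the selected rows. The second moment calculation below is that of Alon, Matias and Szegedy [2].

**Theorem A.1** *For any given window, IL-SIGN has error $\varepsilon$ with probability at least $1-\delta$. It stores $O(\frac1{\varepsilon^2\delta}\log\varepsilon NR)$ rows, and an update takes $O(d\log\varepsilon NR)$ time in the worst case.*

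*Proof.* Each level stores $O(b)$ rows and spends $O(d)$ time per update. For the error, assume $M>0$ and let $X=[P;A]$ be as in Theorem 4.1. Then

$$E:=B^TB-X^TX=\sum_{p<q}s_ps_q\,(a_p^Ta_q+a_q^Ta_p),$$

where the sum is over pairs in the same selected block. The products $s_ps_q$ are orthonormal random variables. For fixed $q$, the rows $a_p$ in the sum form a proper prefix. Lemma 4.1, which holds for any $b$, therefore gives

$$\mathbf E\|E\|_F^2\le4\sum_{p<q}\|a_p\|^2\|a_q\|^2\le4\cdot\frac{2M}b\cdot w(X)\le\frac{16M^2}b.$$

By Markov's inequality, $\|E\|_F\le\varepsilon M/2$ with probability at least $1-\delta$. In that event, $\|A^TA-B^TB\|\le w(P)+\|E\|_F\le\varepsilon M$. □

**Remark.** The output can be shortened to the top $k=\lceil1/\varepsilon\rceil$ rows of $\Sigma V^T$ in the SVD of $B$. By Weyl's inequality, this adds at most $\sigma_{k+1}^2(B)\le\sigma_{k+1}^2(A)+\varepsilon M\le2\varepsilon M$ to the bound. Running the sketch with $\varepsilon/3$ restores error $\varepsilon$.

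## B. A DETERMINISTIC SKETCH WITH LESS SPACE

Here a level queues single heavy rows in place of blocks. This is the snapshot scheme of DS-FD [14], without the restarts that [15] showed to be unnecessary. The new ingredient is Lemma B.1, which finds heavy rows without computing singular vectors.

The resulting amortized cost per level is $O(d/\varepsilon)$, deterministically. For comparison, [14] takes $O(d/\varepsilon+1/\varepsilon^3)$ deterministically, and [15] takes $O(\frac d\varepsilon\log d)$ with randomization. The bound $O(d/\varepsilon)$ is stated in [13], but that algorithm factors matrices of order $1/\varepsilon$ during its threshold checks, and [15] lists it with the additional $1/\varepsilon^3$ term.

Set $m=\lceil7/\varepsilon\rceil$ and $r=\min(m,d+1)$. As usual for FD, we charge $O(dr^2)$ for the SVD of a $2r\times d$ matrix.

### B.1 Inserting a Row

We maintain a shifted inverse, as in the barrier method of [3], using standard Schur complements and Householder reflections [8].

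**Lemma B.1** *Let $C$ have $k<2r$ rows and $\|C\|^2<\theta$, and let $H=(\theta I-CC^T)^{-1}$ be given. For any row $a$, we can compute matrices $C'$ and $Y$, with $k+1$ rows in total, such that*

$$C'^TC'+Y^TY=C^TC+a^Ta,\qquad\|C'\|^2<\theta,$$

*and every row of $Y$ has size at least $\theta$. We also obtain $(\theta I-C'C'^T)^{-1}$. If $Y$ has $n$ rows, the time is $O(dr(n+1))$.*

*Proof.* Compute

$$g=Ca^T,\qquad z=Hg,\qquad s=\theta-\|a\|^2-g^Tz,\qquad y=[z;1].$$

Let $K=\theta I-[C;a][C;a]^T$. Its leading $k\times k$ block is positive definite, the Schur complement of that block is $s$, and $Ky=[0;s]$.

If $s>0$, then $K$ is positive definite, with inverse $\mathrm{diag}(H,0)+yy^T/s$. Take $C'=[C;a]$ and let $Y$ be empty.

If $s\le0$, then $y^TKy=s\le0$, which says that

$$\|z^TC+a\|^2\ge\theta(1+\zeta^2),\qquad\text{where }\zeta=\|z\|.$$

If $\zeta=0$, which includes the case $k=0$, take $C'=C$ and $Y=a$. Otherwise, let $Q$ be a Householder reflection, or the identity, with $Qz=\zeta e_k$. Replace $C$ by $QC$ and $H$ by $QHQ^T$. This preserves $C^TC$, and the new last row $c$ is $1/\zeta$ times the old $z^TC$. Put

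$$h=\frac{\zeta c+a}{\sqrt{1+\zeta^2}},\qquad a'=\frac{c-\zeta a}{\sqrt{1+\zeta^2}}.$$

Then $\|h\|^2\ge\theta$ and $h^Th+a'^Ta'=c^Tc+a^Ta$. Add $h$ to $Y$ and delete $c$ from $C$, which does not increase $\|C\|$. The new inverse is the Schur complement of the last diagonal entry of $H$. Now insert $a'$ recursively into the remaining $k-1$ rows.

Each round takes $O(dr+r^2)=O(dr)$ time, and every round before the last adds a row to $Y$. □

### B.2 Algorithm Description

Let $L$ be the least nonnegative integer with $m2^L\ge NR$. Level $i=0,\dots,L$ of IL-DS has threshold $\theta=2^i$. It keeps an initially empty matrix $C$, the inverse $H$, and a queue of rows.

**Update algorithm.** Each level inserts the arriving row by Lemma B.1, and *emits* the rows of $Y$ into its queue with the current timestamp. The queue retains the last $3m$ emitted rows, and remembers the timestamp of the last row it dropped.

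When $C$ reaches $2r$ rows, the level performs the shrinking step of FD [10]. Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $C$, and let $\lambda=\sigma_r^2$, where $\sigma_{d+1}=0$. Replace $C$ by the rows $\sqrt{\sigma_j^2-\lambda}\;v_j^T$ for $j<r$, and recompute $H$, which is now diagonal.

Shrinking subtracts from $C^TC$ a positive semidefinite matrix $D$ with eigenvalues $\min(\sigma_j^2,\lambda)$. Either $\lambda=0$ or $r=m$, so

$$\|D\|\le\mathrm{tr}(D)/m.\tag{2}$$

By the triangle inequality, (2) also holds for sums of such matrices.

**Query algorithm.** Find the lowest level that has dropped no row stamped in $[t-\Delta,t]$, and return the rows in its queue that are stamped in that interval.

### B.3 Analysis

**Theorem B.1** *IL-DS deterministically returns an approximation with error $\varepsilon$ and $O(1/\varepsilon)$ rows. It stores $O(\frac1\varepsilon\log\varepsilon NR)$ rows and has amortized update cost $O(\frac d\varepsilon\log\varepsilon NR)$.*

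*Proof.* Assume that $W$ is nonempty, and fix a level. Let $C_0$ be its matrix just before the first row of $W$ arrived, and let $C_1$ be its current matrix. Let $B$ consist of all rows emitted in between, and let $D$ be the total subtracted by shrinking in between. Then

$$A^TA+C_0^TC_0=B^TB+C_1^TC_1+D.\tag{3}$$

The matrix $C_0$ has fewer than $2m$ rows, each of size below $\theta$. Taking traces in (3) gives

$$w(B)+\mathrm{tr}(D)\le M+2m\theta.\tag{4}$$

If the level has dropped a row of $B$, then $w(B)>3m\theta$, so $M>m\theta$ by (4). This is the analogue of (1). In particular, level $L$ has dropped no such row, and the query is well defined.

Suppose the query chooses level $i$. Level 0 emits every row unchanged on arrival, so the answer is exact if $i=0$. If $i>0$, then level $i-1$ shows that $\theta=2^i<2M/m$. By (2) and (4), $\|D\|\le M/m+2\theta$. By (3), $A^TA-B^TB$ is the difference of the positive semidefinite matrices $C_1^TC_1+D$ and $C_0^TC_0$. Its norm is at most the larger of their norms, so

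$$\|A^TA-B^TB\|\le3\theta+\frac Mm\le\frac{7M}m\le\varepsilon M.$$

Each level stores $O(m)$ rows, and the $O(r^2)$ entries of $H$ fit in $O(r)$ more. A level never emits more rows in total than it has received, so Lemma B.1 costs $O(dr)$ amortized time per update. Shrinking costs $O(dr^2)$ and occurs at most once per $r$ updates. Summing over the $O(\log\varepsilon NR)$ levels completes the proof. □
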